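\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\title{The Large-Sample Structure of Data Cohesion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data cohesion turns distance comparisons into community clusters with no tuning parameter. In this work, we determine what those clusters estimate. For $n$ points drawn from a distribution on $\R^D$ that satisfies a mild regularity condition, we show that the cohesion network, filtered by the strength of its ties, is homotopy interleaved with the superlevel sets of one deterministic function, the cohesion landscape. The landscape is a sum of contributions from each scale, much as cohesion is a sum over nested point-like sets. From it we obtain sharp conditions for separating a Gaussian mixture and for cutting a density along a valley. We conclude by identifying the limiting clusters of a mixture of intersecting manifolds. In particular, a closed $d$-manifold is separated from a second manifold that it meets, of dimension $d'\ge d$, exactly when $d'\ge 2d+1$, whatever the densities and mixing weights.
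\end{abstract}

\section{Introduction}

Data cohesion was proposed by Berenhaut, Moore and Melvin \cite{bmm} as a way to measure proximity from comparisons of distances. It comes with a universal threshold between strong and weak ties, and the connected components of the strong ties are called community clusters. The procedure, partitioned local depth (PaLD), has no parameter to choose. Moore \cite{moore} explained its insensitivity to local density through point-like sets, whose members are interchangeable in comparisons with outside points. As is noted there, clustered data need not have a non-trivial point-like partition. Groups that touch or overlap fall outside the theory, and for them it has not been known what the community clusters estimate, or whether they converge at all.

In this work, we answer that question for Euclidean data. We associate to a distribution and a sample size $n$ an explicit function $\Lambda$ on $\R^D$, the \emph{cohesion landscape}. Its value at $z$ approximates the self-cohesion that a data point at $z$ would have. We prove that the community clusters are the components of the region where $\Lambda$ exceeds half of its mean, up to a shift in level of order $\sqrt{\log n}$. In all of the models that we treat, the level itself has order $\log n$. The same statement holds at every level at once, and for homology in every degree. Apart from a bound on the tails, the only assumption is that thin spherical shells carry little mass at small scales. In particular, no density is required.

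The landscape can be computed, and this yields sharp phase transitions. Two spherical Gaussians are separated when their means are more than $(\sigma_1+\sigma_2)\sqrt{\log n}$ apart, to first order, and are merged when they are closer. Any fixed Gaussian mixture is therefore eventually a single community. A density on the line that vanishes like $|z|^\alpha$ is cut at its zero when $\alpha>\log_2(5/2)$, and is not cut when $\alpha<\log_2(5/2)$. Disjoint manifolds of any shapes, dimensions and densities are recovered exactly, together with their homology. We conclude by determining the limiting clusters when the manifolds intersect. For two pieces, the answer depends only on whether one dimension is more than twice the other. Thus a closed curve is absorbed by uniform background noise in the plane, but is separated from the bulk of any fixed proportion of such noise in three dimensions.

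In Section~\ref{sec:background}, we fix notation. In Section~\ref{sec:scales}, we decompose cohesion across scales and compare it with a population quantity. In Section~\ref{sec:landscape}, we prove the interleaving theorem. Section~\ref{sec:densities} applies it to Gaussian mixtures and valleys, and Section~\ref{sec:manifolds} to mixtures of manifolds. The proofs of three lemmas are in the Appendix.

\section{Background and Notation}\label{sec:background}

Throughout, $\mu$ is a Borel probability measure on $\R^D$ without atoms, and $\X$ consists of $n$ independent draws from $\mu$. We write $L=\log n$ and take $n$ to be large. The letter $K$ denotes a constant that may change from line to line, and ``with high probability'' means with probability tending to one. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$.

For $x\ne y$, the \emph{local set}, its mass and its number of sample points are
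\[
\U_{x,y}=B(x,|x-y|)\cup B(y,|x-y|),\qquad U(x,y)=\mu(\U_{x,y}),\qquad N(x,y)=\#(\X\cap\U_{x,y}).
\]
For $x,w\in\X$, the \emph{cohesion} of $w$ to $x$ and the \emph{threshold} are
\[
C(x,w)=\sum_{y\in\X\setminus\{x\}}\frac{\mathbf 1\big(|x-w|<\min\{|x-y|,|w-y|\}\big)}{N(x,y)},
\qquad T=\frac1{2n}\sum_{x\in\X}C(x,x).
\]
In the absence of tied distances, these are $n-1$ times the quantities in \cite{bmm}. The function $C$ is then also that of \cite{moore} for uniform weights, except that the latter adds $1/2$ on the diagonal. A pair $x\neq w$ is a \emph{strong tie} if $\min\{C(x,w),C(w,x)\}\ge T$. The \emph{community clusters} are the connected components of the graph of strong ties.

To follow all thresholds at once, let $\Delta$ be the full simplex on the vertex set $\X$. Let $\Delta_t\subseteq\Delta$ consist of the simplices $\sigma$ with $C(x,w)\ge t$ for all $x,w\in\sigma$, including $x=w$. Since $C(x,x)\ge C(x,w)$, two distinct points lie in the same community cluster if and only if they are joined by a path in $\Delta_T$.

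\begin{definition}\label{def:converge}
Suppose that $\mu=\sum_{i=1}^m\pi_i\mu_i$ with all $\pi_i>0$, and label each sample point by the component from which it was drawn. The community clusters \emph{converge to} a partition of $\{1,\dots,m\}$ if the following holds with high probability for each $\gamma>0$. There is a set of at least $(1-\gamma)n$ sample points, any two of which share a community cluster if and only if their labels share a block.
\end{definition}

\section{Cohesion Across Scales}\label{sec:scales}

For two members of a point-like set, cohesion is the sum of their cohesion within the set and a term that depends only on the quotient \cite[Section 6]{moore}. Iterating, cohesion is a sum over nested point-like sets. In this section, we replace those sets by nested balls, which are available in all data. Constants here depend only on $D$.

As far as we know, published theory for cohesion concerns a given finite set. Separated groups are treated in \cite{bmm}, uncertain comparisons in \cite{bfl}, and an approximation with randomized comparisons in \cite{baron}. Other methods have an extensive sampling theory. Neighborhood graphs recover separated groups \cite{brito,maier}, including groups of different dimensions \cite{ac}, and pruned graphs recover the level sets of a density \cite{cdkl,hartigan}. Methods designed for intersecting manifolds are analyzed in \cite{acl,ghl}. In those works, the neighborhood size or level is an input. For cohesion, both are produced by the comparisons, and the function whose level sets matter has first to be found.

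\begin{definition}
For $z\in\R^D$ and $r\ge0$, let
\[
F(z,r)=\int_{|y-z|>r}\frac{d\mu(y)}{U(z,y)+1/n}.
\]
The \emph{cohesion landscape} is $\Lambda(z)=F(z,0)$, and we write $S_t=\{z\in\R^D:\Lambda(z)\ge t\}$.
\end{definition}

The next lemma says that one scale has a bounded influence, however much mass it contains. It plays the part of the bounds on the influence of outliers in \cite[Section 7]{moore}.

\begin{lemma}\label{lem:scale}
Let $\mu$ be any probability measure on $\R^D$, with atoms permitted, and let $z\in\R^D$ and $r>0$.
\begin{enumerate}
\item[(a)] The points $y$ with $r\le|y-z|\le2r$ contribute at most $K$ to $\Lambda(z)$. In particular, $F(z,r)-F(z,2r)\le K$.
\item[(b)] $\Lambda(z)-F(z,r)\le K+K\log\big(1+n\mu(B(z,r))\big)$. In particular, $\Lambda\le KL$.
\item[(c)] If $R\ge2$, $\mu\{|y|>R\}\le1/n$ and $r\le1$, then $F(z,r)\le K\log(R/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
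(a) Partition $\bar B(z,2r)$ into $K$ Borel sets of diameter less than $r$. If $y$ lies in one of these sets, $Q$, and $|y-z|\ge r$, then $Q\subseteq B(y,r)\subseteq\U_{z,y}$. Hence $Q$ contributes at most $1$.

(b) Let $m_j=\mu(B(z,2^{-j}r))+1/n$. On the shell $2^{-j-1}r\le|y-z|<2^{-j}r$, the denominator is at least $m_{j+1}$. Using (a) as well, this shell contributes at most
\[
\min\{K,\ m_j/m_{j+1}-1\}\le K'\log(m_j/m_{j+1}).
\]
The sum over $j\ge0$ is at most $K'\log(nm_0)$. The sphere $|y-z|=r$ is covered by (a).

(c) The points outside $\bar B(0,R)$ contribute at most $1$. The distances from $z$ to the other points lie in an interval of length $2R$. The part of that interval above $r$ is covered by $K\log(R/r)$ intervals of the form $[s,2s]$.
\end{proof}

For a measure that looks the same at every scale, the landscape is explicit.

\begin{example}\label{ex:cone}
Let $\nu\neq0$ be a locally finite measure that is homogeneous of degree $e>0$, so that $\nu(tA)=t^e\nu(A)$ for $t>0$. In polar coordinates $y=tu$, we have $d\nu=\nu(B(0,1))\,et^{e-1}\,dt\,d\sigma(u)$ for a probability measure $\sigma$ on the unit sphere. Define
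\[
k(u)=\frac{\nu(\U_{0,u})}{\nu(B(0,1))}\ge1,\qquad h(\nu)=\int\frac{d\sigma(u)}{k(u)},\qquad \rho(\nu)=e\,h(\nu).
\]
We call $\rho(\nu)$ the \emph{cohesion rate} of $\nu$, because
\begin{equation}\label{eq:rate}
\int_{1<|y|\le2}\frac{d\nu(y)}{\nu(\U_{0,y})}=\rho(\nu)\log2.
\end{equation}
In the same way,
\[
\int_{0<|y|\le s}\frac{d\nu(y)}{\nu(\U_{0,y})+1/n}=\int\frac{\log\big(1+k(u)\,n\nu(B(0,s))\big)}{k(u)}\,d\sigma(u).
\]
Removing $k(u)$ from inside the logarithm changes this by at most $1$. Since $\Lambda\le KL$, it follows that if $\mu(A)=(1+O(1/L))\,\nu(A-z)$ for all Borel sets $A\subseteq B(z,3s)$, then
\begin{equation}\label{eq:cone}
\Lambda(z)-F(z,s)=h(\nu)\log\big(1+n\nu(B(0,s))\big)+O(1).
\end{equation}
For a multiple of Lebesgue measure on a $d$-plane, $k$ is constant on the support of $\sigma$. Its value, $\kappa_d$, is the volume of the union of two unit $d$-balls with centers at distance one, divided by the volume of one of them. Thus $h=1/\kappa_d$ and $\rho=d/\kappa_d$.
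\end{example}

We will need the following facts about these constants. The proof is in the Appendix.

\begin{lemma}\label{lem:kappa}
We have $3/2=\kappa_1<\kappa_2<\dots<2$. If $d'\ge2d+1$, then $2d/\kappa_d<d'/\kappa_{d'}$.
\end{lemma}

We now show that $F$ governs every entry of the cohesion matrix, with no assumption on the distribution.

\begin{proposition}\label{prop:conc}
For $n\ge n_0(D)$, the following hold together with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] $|C(x,w)-F(x,|x-w|)|\le K\log L$ for all $x,w\in\X$.
\item[(ii)] $|T-\frac12\int\Lambda\,d\mu|\le K\log L$.
\item[(iii)] Every open ball that contains no sample point has mass at most $KL/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the empirical measure, the integrals defining $F$ become sums of terms $1/(N(x,y)+1)$. Parts (a) and (b) of Lemma~\ref{lem:scale} therefore apply to sums of $1/N(x,y)$, at the cost of a factor of two.

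Let $r=|x-w|$. The indicator in $C(x,w)$ is $0$ when $|y-x|\le r$ and is $1$ when $|y-x|>2r$. By Lemma~\ref{lem:scale}(a), $C(x,w)$ is within $K$ of
\[
\widehat F=\sum_{y\in\X,\ |y-x|>r}\frac1{N(x,y)}.
\]
Given two sample points $x$ and $y$, the variable $N(x,y)-2$ is binomial with parameters $n-2$ and $U(x,y)$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$ all pairs satisfy
\[
|N(x,y)-nU(x,y)|\le K\big(\sqrt{L\,nU(x,y)}+L\big).
\]
Call a point $y\in\R^D$ \emph{heavy} for $x$ if $nU(x,y)\ge L^3$, and \emph{light} otherwise. Heavy sample points then have $N(x,y)=(1+O(1/L))(nU(x,y)+1)$, and light ones have $N(x,y)\le2L^3$. Since $\U_{x,y}\supseteq B(x,|x-y|)$, all light points lie in a closed ball about $x$ whose interior has mass at most $L^3/n$. Likewise, the light sample points lie in a closed ball about $x$ whose interior contains at most $2L^3$ sample points. By Lemma~\ref{lem:scale}(b), light points contribute at most $K\log L$ to each of $F(x,r)$ and $\widehat F$.

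For the heavy points, set
\[
g(y)=\frac{\mathbf 1(y\text{ is heavy and }|y-x|>r)}{nU(x,y)+1}.
\]
Their contribution to $F(x,r)$ is $n\int g\,d\mu\le KL$, and their contribution to $\widehat F$ is $(1+O(1/L))\sum_{y\in\X}g(y)$. Condition on $x$ and $w$, at which $g$ vanishes. The other terms of the sum are independent, lie in $[0,L^{-3}]$, and have total variance at most $KL^{-2}$. Bernstein's inequality shows that the sum is within $2$ of $n\int g\,d\mu$, except with probability $2e^{-L^2/K}$. A union bound over $x$ and $w$ proves (i).

Part (ii) follows from (i) with $w=x$ and from Hoeffding's inequality, because $0\le\Lambda\le KL$. Part (iii), with failure probability $n^{-2}$, is the $\varepsilon$-net theorem \cite{behw} for the class of balls, which has VC dimension $D+1$.
\end{proof}

\section{The Cohesion Landscape}\label{sec:landscape}

Proposition~\ref{prop:conc} describes cohesion by a function of two variables. To describe connectivity by the single function $\Lambda$, we need $F(z,r)$ to change little when $z$ moves by $r$. This requires some control, because a slight move can change every local set at larger scales. We use a variant of the annular decay property \cite{buckley}.

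\begin{definition}
Let $A,\beta>0$. The measure $\mu$ is \emph{$(A,\beta)$-regular} if, for all $y\in\R^D$, $0<s\le1$ and $0<\delta\le1/2$,
\[
\mu\big\{z:\big||z-y|-s\big|\le\delta s\big\}\le A\delta^\beta\,\mu(B(y,2s)).
\]
\end{definition}

The condition is linear in $\mu$, so it passes to arbitrary mixtures with the same constants. Cohesion is unchanged by dilations, so the restriction $s\le1$ only fixes a unit of length. The next lemma, proved in the Appendix, covers our applications.

\begin{lemma}\label{lem:regular}
Each of the following is $(A,1/2)$-regular for some $A$:
\begin{enumerate}
\item[(a)] a nondegenerate Gaussian measure, with $A$ depending only on its covariance;
\item[(b)] the measure with density proportional to $|z_1|^\alpha e^{-|z|^2/2}$, for $\alpha>0$;
\item[(c)] any sufficiently large dilate of a measure with a positive continuous density on a compact $C^2$ submanifold of positive dimension, with or without boundary.
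\end{enumerate}
\end{lemma}

For the rest of this section, $\mu$ is $(A,\beta)$-regular and $\mu\{|y|>R\}\le1/n$, where $R\ge2$. Both $\mu$ and $R$ may depend on $n$. Constants depend only on $D$, $A$ and $\beta$.

\begin{lemma}\label{lem:move}
If $|x-z|\le r$, then $|F(x,r)-F(z,r)|\le K(\sqrt L+\log R)$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to bound $F(x,r)-F(z,r)$ from above. We may assume that $r>0$. Let $\delta=e^{-\sqrt L}\le1/4$. By Lemma~\ref{lem:scale}, the points $y$ with $|y-x|\le r/\delta$ or $|y-x|>1$ contribute at most $K(\sqrt L+\log R)$ to $F(x,r)$.

Consider any other $y$, and let $s=|y-x|$. Then $r<|y-z|\le(1+\delta)s$, and
\[
\U_{z,y}\subseteq B(x,(1+2\delta)s)\cup B(y,(1+2\delta)s).
\]
Regularity at $x$ and at $y$ gives
\begin{equation}\label{eq:shell}
U(z,y)\le U(x,y)+2A(2\delta)^\beta\mu(B(x,3s)).
\end{equation}
For $j\in\mathbb Z$, let $m_j=\mu(B(x,2^j))+1/n$, and call $j$ \emph{steep} if $m_{j+3}>\delta^{-\beta/2}m_j$. Since $\sum_j\log(m_{j+3}/m_j)\le3\log(n+1)$, there are at most $K\sqrt L$ steep indices. By Lemma~\ref{lem:scale}(a), the points with $2^j\le s<2^{j+1}$ for a steep $j$ contribute at most $K\sqrt L$.

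If $2^j\le s<2^{j+1}$ and $j$ is not steep, then
\[
\mu(B(x,3s))\le m_{j+3}\le\delta^{-\beta/2}m_j\le\delta^{-\beta/2}\big(U(x,y)+1/n\big).
\]
By \eqref{eq:shell}, $U(z,y)+1/n\le(1+K\delta^{\beta/2})(U(x,y)+1/n)$. These points therefore contribute at most $(1+K\delta^{\beta/2})F(z,r)$. This is at most $F(z,r)+K$, since $F\le KL$.
\end{proof}

We can now state the central result. Comparing a filtered complex with the superlevel sets of a function is a standard idea in topological data analysis \cite{bmt,cgos}. There, the values of the function are supplied or estimated, and a neighborhood scale is chosen. Here, both come from cohesion itself.

\begin{theorem}\label{thm:main}
There is a constant $K=K(D,A,\beta)$ for which the following holds with probability at least $1-1/n$, where $n\ge n_0(D)$ and $\varepsilon=K(\sqrt L+\log R)$. There are continuous maps $a:\Delta\to\R^D$ and $b:\R^D\to\Delta$, each fixing every sample point, such that for every real $t$:
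\begin{enumerate}
\item[(i)] $a(\Delta_t)\subseteq S_{t-\varepsilon}$ and $b(S_t)\subseteq\Delta_{t-\varepsilon}$;
\item[(ii)] the straight-line homotopy from the identity to $ab$ keeps $S_t$ inside $S_{t-\varepsilon}$, and the one from the identity to $ba$ keeps $\Delta_t$ inside $\Delta_{t-\varepsilon}$.
\end{enumerate}
Moreover, $|T-\frac12\int\Lambda\,d\mu|\le\varepsilon$. In particular, sample points that are joined by a path in $S_{T+\varepsilon}$ lie in the same community cluster, and distinct points of the same cluster are joined by a path in $S_{T-\varepsilon}$.
\end{theorem}

\begin{proof}
We work on the event in Proposition~\ref{prop:conc}, which gives the statement about $T$. Write $r(z)=\dist(z,\X)$. If $\eta$ is a large enough multiple of $\sqrt L+\log R$, then the following three facts hold.

\emph{(1) If $F(z,r)\ge t$, then $\bar B(z,r)\subseteq S_{t-\eta}$, and the sample points in $\bar B(z,r)$ span a simplex of $\Delta_{t-\eta}$.} The first claim is Lemma~\ref{lem:move}, since $\Lambda(z')\ge F(z',r)$. For the second, sample points $x,w$ in the ball satisfy
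\[
C(x,w)\ge F(x,2r)-K\log L\ge F(x,r)-K-K\log L,
\]
and Lemma~\ref{lem:move} applies again.

\emph{(2) If $z\in S_t$, then $F(z,2r(z))\ge t-\eta$.} The ball $B(z,r(z))$ has mass at most $KL/n$, so this follows from parts (a) and (b) of Lemma~\ref{lem:scale}.

\emph{(3) If $\sigma\in\Delta_t$ has diameter $r=|x-w|$, with $x,w\in\sigma$, then $F(x,3r)\ge t-\eta$.} Indeed, $F(x,3r)\ge F(x,r)-2K\ge C(x,w)-K\log L-2K$.

Let $a$ be the affine map that sends each vertex to its position in $\R^D$. For $z\notin\X$, let $b(z)$ have barycentric coordinates proportional to $\max\{2r(z)-|z-x|,0\}$, for $x\in\X$. Near a sample point $x$, only the coordinate of $x$ is positive. Setting $b(x)=x$ therefore makes $b$ continuous. Put $\varepsilon=2\eta$.

Suppose that $z\in S_t$. The point $b(z)$ is supported on the sample points in $\bar B(z,2r(z))$. By (1) and (2), these span a simplex of $\Delta_{t-\varepsilon}$, and the ball lies in $S_{t-\varepsilon}$. The ball contains the segment from $z$ to $ab(z)$.

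Suppose that $q$ is a point of a simplex $\sigma\in\Delta_t$, and take $x$ and $r$ as in (3). The point $z=a(q)$ lies in $\bar B(x,r)$, so $r(z)\le r$. Hence $z$, the vertices of $\sigma$ and the support of $b(z)$ all lie in $\bar B(x,3r)$. By (1) and (3), $z\in S_{t-\varepsilon}$, and $q$ and $ba(q)$ lie in a common simplex of $\Delta_{t-\varepsilon}$.

This proves (i) and (ii). The last assertion follows by applying $a$ or $b$ to a path.
\end{proof}

Thus the persistent homology of the cohesion network is $\varepsilon$-interleaved with that of $\Lambda$ in every degree. Questions about community clusters have become deterministic questions about one function.

\section{Gaussian Mixtures and Density Valleys}\label{sec:densities}

In this section, we compute the landscape for two families of densities. In both cases we may take $R=L$, so that $\varepsilon=O(\sqrt L)$. In both cases also $\Lambda(z)=O(1)$ for $|z|>2L$, by Lemma~\ref{lem:scale}(a), because all but $1/n$ of the mass lies at distances between $|z|/2$ and $3|z|/2$ from $z$.

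\begin{theorem}\label{thm:gauss}
Let $\mu=\sum_{i=1}^m\pi_i\,\mathcal N(a_i,\Sigma_i)$, where the weights and the positive definite matrices $\Sigma_i$ are fixed, and the means satisfy $a_i/\sqrt L\to b_i$. Let
\[
E_i=\{z:(z-b_i)^{\top}\Sigma_i^{-1}(z-b_i)\le1\},
\]
and suppose that any two of these ellipsoids are disjoint or have a common interior point. Then the community clusters converge to the partition given by the connected components of $\bigcup_iE_i$.
\end{theorem}

\begin{proof}
Let $f$ be the density of $\mu$, and let $s=L^{-3}$. For $|z|\le2L$, we have $|\nabla\log f|=O(L)$ on $B(z,1)$, so $f=(1+O(L^{-2}))f(z)$ on $B(z,3s)$. By \eqref{eq:cone} and Lemma~\ref{lem:scale}(c),
\begin{equation}\label{eq:gauss}
\Lambda(z)=\frac1{\kappa_D}\log\big(1+nf(z)\big)+O(\log L).
\end{equation}
This also holds for $|z|>2L$, where $nf(z)\le1$. Next,
\[
\log f(z)=-\tfrac12\min_i\,(z-a_i)^{\top}\Sigma_i^{-1}(z-a_i)+O(1).
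\]
Hence $\int\log(1+nf)\,d\mu=L+O(1)$, and $T=L/(2\kappa_D)+O(\log L)$ with high probability.

Let $E_i^{\pm}$ be the dilate of $E_i$ about its center by the factor $1\pm\theta$, for a fixed small $\theta>0$. The last two displays show that, for large $n$,
\[
\sqrt L\,\bigcup_iE_i^-\subseteq S_{T+\varepsilon}\subseteq S_{T-\varepsilon}\subseteq\sqrt L\,\bigcup_iE_i^+.
\]
For small $\theta$, both families have the same pairwise intersection pattern as the $E_i$. A point with label $i$ lies in $\sqrt L\,E_i^-$ with probability tending to one. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{example}
For two spherical Gaussians, the transition occurs at $|a_1-a_2|\sim(\sigma_1+\sigma_2)\sqrt{\log n}$, for all weights and in every dimension. If the means are fixed, then all the $b_i$ are zero, and one community eventually contains almost all of the data.
\end{example}

By \eqref{eq:gauss}, PaLD behaves on Gaussian mixtures like density clustering at the level $n^{-1/2+o(1)}$. One might then expect it to cut any density along a hypersurface where the density vanishes. This is false. Let $h_\alpha=h(|z_1|^\alpha\,dz)$, in the notation of Example~\ref{ex:cone}.

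\begin{theorem}\label{thm:valley}
Let $\mu$ have density proportional to $|z_1|^\alpha e^{-|z|^2/2}$ on $\R^D$, where $\alpha>0$, and label points by the sign of $z_1$. The community clusters converge to two blocks if $h_\alpha<1/(2\kappa_D)$, and to one block if $h_\alpha>1/(2\kappa_D)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:cone} with Lebesgue measure and $s=L^{-2}$. Together with Lemma~\ref{lem:scale}(c), it gives $\Lambda=L/\kappa_D+O(\log L)$, uniformly on compact sets that avoid the hyperplane $H=\{z_1=0\}$. Since $\Lambda/L$ is bounded, $T=(1+o(1))L/(2\kappa_D)$ with high probability. Each compact convex subset of either open half-space therefore lies in $S_{T+\varepsilon}$ for large $n$. It remains to decide whether the two sides are joined.

For $p\in H$ with $|p|\le2L$, apply \eqref{eq:cone} with a multiple of $|z_1|^\alpha dz$ and $s=L^{-3}$. This gives $\Lambda(p)\le h_\alpha L+O(\log L)$. If $h_\alpha<1/(2\kappa_D)$, then $H$ is disjoint from $S_{T-\varepsilon}$, and no cluster meets both sides.

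For the other case, write $\ell(t)=\log(1+nt^{D+\alpha})$ for $0\le t\le1$. The same computation at the origin gives $F(0,t)=h_\alpha(L-\ell(t))+O(\log L)$. Let $z=(\pm t,0,\dots,0)$ with $0<t\le1$. Applying \eqref{eq:cone} with Lebesgue measure and $s=t/L^2$,
\[
\Lambda(z)-F(z,t)\ge\Lambda(z)-F(z,t/L^2)=\ell(t)/\kappa_D+O(\log L).
\]
By Lemma~\ref{lem:move}, $F(z,t)\ge F(0,t)-O(\sqrt L)$. Since $0\le\ell(t)\le L+1$, we obtain
\[
\Lambda(z)\ge\min\{h_\alpha,1/\kappa_D\}\,L-O(\sqrt L),
\]
and this bound also holds at $z=0$. If $h_\alpha>1/(2\kappa_D)$, then $S_{T+\varepsilon}$ contains a segment joining the two sides.
\end{proof}

\begin{example}
When $D=1$, we have $\U_{0,1}=(-1,2)$, and so $h_\alpha=2/(1+2^{\alpha+1})$. As $1/(2\kappa_1)=1/3$, the critical exponent is
\[
\alpha=\log_2(5/2)\approx1.32.
\]
A density that vanishes linearly is left whole, and one that vanishes quadratically is cut. Both behaviors occur in every dimension. Indeed, $h_\alpha\to1/\kappa_D$ as $\alpha\to0$. As $\alpha\to\infty$, the measure $\sigma$ concentrates on $\{|u_1|\ge1/2\}$, where $k(u)\ge8^{-D}(5/4)^\alpha$, so $h_\alpha\to0$.
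\end{example}

\section{Mixed Dimensions and a Classification Result}\label{sec:manifolds}

We now turn to data whose groups have different dimensions and may pass through one another. Let $M_1,\dots,M_m$ be compact connected $C^2$ submanifolds of $\R^D$, with or without boundary, of dimensions $d_i\ge1$, and let $M=\bigcup_iM_i$. Fix $\mu=\sum_i\pi_i\mu_i$, where $\pi_i>0$ and $\mu_i$ has a positive continuous density $f_i$ with respect to volume on $M_i$. After a dilation, $\mu$ is regular, and we may take $R$ constant. Thus $\varepsilon=O(\sqrt L)$. Constants in this section may depend on $\mu$.

We call the sets $M_i$ and the nonempty sets $\partial M_i$ the \emph{strata}. We assume that there is a constant $K_0\ge1$ such that every family $\mathcal F$ of strata with a common point satisfies
\begin{equation}\label{eq:clean}
\dist\Big(z,\bigcap_{V\in\mathcal F}V\Big)\le K_0\max_{V\in\mathcal F}\dist(z,V)\qquad\text{for all }z\in\R^D.
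\end{equation}
This excludes tangential contact. It holds, for example, for disjoint pieces, for one piece in the interior of another, and for two closed manifolds that cross transversally.

Near a point of $M$, the pieces of lowest dimension carry almost all of the mass. The limit that they produce is a tangent measure in the sense of Preiss \cite{preiss}.

\begin{definition}
For $p\in M$, let $e(p)=\min\{d_i:p\in M_i\}$. Let $\lambda_{i,p}$ be Lebesgue measure on the tangent plane of $M_i$ at $p$, or on the inward tangent half-plane if $p\in\partial M_i$. Define
\[
\nu_p=\sum_{i:\ p\in M_i,\ d_i=e(p)}\pi_if_i(p)\,\lambda_{i,p},\qquad\rho(p)=\rho(\nu_p),\qquad\tau=\frac12\sum_{i=1}^m\frac{\pi_i}{\kappa_{d_i}}.
\]
\end{definition}

By Lemma~\ref{lem:kappa}, $1/4<\tau\le1/3$, with equality only when every piece is a curve.

\begin{lemma}\label{lem:lower}
Let $e=e(p)$. Then $\rho(p)\ge e/(2\kappa_e-1)>e/3$. If $\nu_p$ involves no half-planes, then $\rho(p)\ge e/\kappa_e$.
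\end{lemma}

\begin{proof}
Let $u$ be a unit vector, and let $u'$ be its projection onto an $e$-plane $P$ through the origin. Then $P\cap B(u,1)=P\cap B(u',|u'|)$, which is empty or lies in $B(u'/|u'|,1)$. So the volume of $P\cap B(u,1)\setminus B(0,1)$ is at most $\kappa_e-1$ times that of $P\cap B(0,1)$. A half-plane retains half of the latter volume. Summing over the pieces gives $k(u)\le1+2(\kappa_e-1)$ in general, and $k(u)\le\kappa_e$ if there are no half-planes.
\end{proof}

The next lemma says that the landscape is obtained by adding cohesion rates over the scales. Its proof is in the Appendix. Write
\[
r_i(z)=\max\{\dist(z,M_i),\,n^{-1/d_i}\},\qquad\Lambda_i(z)=F(z,r_i(z)).
\]

\begin{lemma}\label{lem:sum}
\begin{enumerate}
\item[(a)] For fixed $p\in M$, we have $F(p,r)=\rho(p)\log(1/r)+o(L)$, uniformly for $n^{-1/e(p)}\le r\le1$.
\item[(b)] Let $I$ be a nonempty set of labels, let $\max_{i\in I}r_i(z)\le r\le r'\le1$, and let $0\le\rho_-\le\rho_+\le D$. Suppose that $\rho_-\le\rho(p)\le\rho_+$ for every $p\in\bar B(z,r')\cap\bigcap_{i\in I}M_i$. Then
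\[
\rho_-\log(r'/r)-o(L)\le F(z,r)-F(z,r')\le\rho_+\log(r'/r)+o(L),
\]
where the error is uniform in $z$, $I$, $r$, $r'$ and $\rho_\pm$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:T}
With high probability, $T=(\tau+o(1))L$.
\end{proposition}

\begin{proof}
If two manifolds of the same dimension have different tangent planes at a common point, then near that point their intersection lies in a submanifold of lower dimension. So $\mu_i$-almost every $p$ lies on no stratum of dimension less than $d_i$, and all pieces of dimension $d_i$ through $p$ have the same tangent plane there. For such $p$, we have $\rho(p)=d_i/\kappa_{d_i}$ and $\mu(B(p,n^{-1/d_i}))=O(1/n)$. Lemmas~\ref{lem:scale}(b) and \ref{lem:sum}(a) give $\Lambda(p)/L\to1/\kappa_{d_i}$. Bounded convergence and Proposition~\ref{prop:conc}(ii) finish the proof.
\end{proof}

We are ready to identify the limiting clusters. Let $\rho_{ij}$ be the supremum of $\rho(p)$ over $M_i\cap M_j$, with $\rho_{ij}=0$ if the intersection is empty.

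\begin{theorem}\label{thm:manifolds}
Suppose that $\rho_{ij}\ne\tau\max\{d_i,d_j\}$ for all $i\ne j$. Let $\Gamma$ be the graph on $\{1,\dots,m\}$ in which $i$ and $j$ are adjacent when
\[
\rho_{ij}>\tau\max\{d_i,d_j\}.
\]
Then the community clusters converge to the partition into connected components of $\Gamma$.
\end{theorem}

\begin{proof}
We work on the events in Theorem~\ref{thm:main} and Proposition~\ref{prop:T}. The letter $c$ denotes a positive constant, which we decrease finitely many times.

\emph{Step 1: the bulk of each piece lies in one cluster.} Let $Z_i$ be the union of the strata of dimension at most $d_i-2$. We claim that
\begin{equation}\label{eq:bulkrate}
\rho(p)\ge(\tau+c)\,d_i\qquad\text{for all }p\in M_i\setminus Z_i.
\end{equation}
If $e(p)=d_i$, this follows from Lemma~\ref{lem:lower} and $\tau\le1/3$. Otherwise $e=e(p)=d_i-1$. The point $p$ is then not on the boundary of an $e$-dimensional piece, so $\rho(p)\ge e/\kappa_e$. For $e\ge2$, we have $e/\kappa_e>e/2\ge d_i/3\ge\tau d_i$. For $e=1$, we have $e/\kappa_e=2/3>2\tau$, because $M_i$ is not a curve. This proves \eqref{eq:bulkrate}.

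Let $Q\subseteq M_i\setminus Z_i$ be compact. Apply Lemma~\ref{lem:sum}(b) with $I=\{i\}$, $r=n^{-1/d_i}$ and a fixed $r'<\dist(Q,Z_i)$. We find that
\begin{equation}\label{eq:bulk}
\Lambda(z)\ge\Lambda_i(z)\ge(\tau+c-o(1))L\qquad\text{uniformly for }z\in Q.
\end{equation}
Let $M_i^\circ=M_i\setminus(\partial M_i\cup Z_i)$. A closed set of dimension at most $d-2$ cannot disconnect a connected $d$-manifold \cite[Chapter IV]{hw}. So $M_i^\circ$ is a connected manifold, and it has full $\mu_i$-measure. Given $\gamma>0$, choose a compact path-connected set $Q_i\subseteq M_i^\circ$ with $\mu_i(Q_i)>1-\gamma/2$. With high probability, at least $(1-\gamma)n$ sample points lie in the set $Q_i$ of their own label. We verify Definition~\ref{def:converge} for these points. By \eqref{eq:bulk}, $Q_i\subseteq S_{T+\varepsilon}$, so the sample points in $Q_i$ share a cluster.

\emph{Step 2: adjacent pieces are merged.} Let $i$ and $j$ be adjacent, and fix $p\in M_i\cap M_j$ with $\rho(p)\ge(\tau+c)\max\{d_i,d_j\}$. By symmetry, it suffices to join $p$ to $Q_i$ inside $S_{T+\varepsilon}$.

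Choose a direction at $p$ that points into the interior of $M_i$ and lies in none of the tangent planes of the strata that make up $Z_i$. This is possible because those planes have dimension less than $d_i$. A short arc $z(t)$ in $M_i$, $0\le t\le t_0\le1$, that leaves $p$ at unit speed in this direction satisfies
\[
|z(t)-p|\le t,\qquad\dist(z(t),Z_i)\ge2c_1t,\qquad z(t)\in M_i^\circ\text{ for }t>0,
\]
for some $0<c_1\le1$. Let $z=z(t)$ and $r=n^{-1/d_i}\ge n^{-1/e(p)}$. If $c_1t\le r$, then Lemmas~\ref{lem:move} and \ref{lem:sum}(a) give
\[
\Lambda(z)\ge F(z,r/c_1)\ge F(p,r/c_1)-o(L)\ge(\tau+c-o(1))L.
\]
If $c_1t>r$, then the same two lemmas give
\[
F(z,c_1t)\ge F(z,t)\ge F(p,t)-o(L)\ge(\tau+c)d_i\log(1/t)-o(L),
\]
while Lemma~\ref{lem:sum}(b) and \eqref{eq:bulkrate} give
\[
F(z,r)-F(z,c_1t)\ge(\tau+c)d_i\log(c_1t/r)-o(L).
\]
Adding, we again have $\Lambda(z)\ge(\tau+c-o(1))L$. The arc therefore lies in $S_{T+\varepsilon}$. Its endpoint is joined to $Q_i$ by a fixed path in $M_i^\circ$, to which \eqref{eq:bulk} applies.

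\emph{Step 3: there are no other mergers.} We record three facts, each uniform over $z\in\R^D$.

First, $\Lambda(z)\le\max_k\Lambda_k(z)+K$. To see this, let $r=\min_kr_k(z)$. If $B(z,r)$ meets $M_k$, then $r\le r_k(z)=n^{-1/d_k}$. Hence $\mu(B(z,r))\le K/n$, and Lemma~\ref{lem:scale}(b) applies.

Second, if $k\ne l$ are not adjacent, then
\begin{equation}\label{eq:nonadj}
\min\{\Lambda_k(z),\Lambda_l(z)\}\le(\tau-c+o(1))L.
\end{equation}
The left side is $F(z,r)$ for $r=\max\{r_k(z),r_l(z)\}$. It is $O(1)$ if $r\ge1$. If $r<1$, then Lemma~\ref{lem:sum}(b), with $I=\{k,l\}$ and $r'=1$, bounds it by $\rho_{kl}\log(1/r)+o(L)$. Since $\log(1/r)\le L/\max\{d_k,d_l\}$ and $\rho_{kl}<\tau\max\{d_k,d_l\}$, we get \eqref{eq:nonadj}.

Third, if $|z-z'|\le1/n$, then $|\Lambda_k(z)-\Lambda_k(z')|=o(L)$. Indeed, $r_k(z)$ and $r_k(z')$ are at least $1/n$ and are within a factor of two of each other, so Lemmas~\ref{lem:scale}(a) and \ref{lem:move} apply.

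Now let $x\in Q_i$ and $w\in Q_j$ be distinct points of one cluster. They are joined by a path in $S_{T-\varepsilon}$. Choose points $x=z_0,z_1,\dots,z_q=w$ on it, with steps of length at most $1/n$. By the first fact, each $z_v$ has a label $k_v$ with $\Lambda_{k_v}(z_v)\ge(\tau-o(1))L$. By \eqref{eq:bulk}, we may take $k_0=i$ and $k_q=j$. By the third fact, $\Lambda_{k_{v+1}}(z_v)\ge(\tau-o(1))L$ as well. So, by \eqref{eq:nonadj}, consecutive labels are equal or adjacent. Hence $i$ and $j$ lie in the same component of $\Gamma$.
\end{proof}

For disjoint pieces, no exceptional points are needed, and the topology is recovered too. Homology inference from a nested pair of complexes is standard. Other constructions that adapt to the data appear in \cite{bs,ddw}.

\begin{corollary}\label{cor:disjoint}
Suppose that the $M_i$ are disjoint. With high probability, the community clusters are exactly the sets $\X\cap M_i$, and the image of $H_*(\Delta_T)\to H_*(\Delta_{T/2})$ is isomorphic to $H_*(M)$.
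\end{corollary}

\begin{proof}
Here $M_i\cap Z_i=\emptyset$, so \eqref{eq:bulk} gives $M\subseteq S_{T+\varepsilon}$. Since $M$ has positive reach \cite{federer}, it has a neighborhood $W=\{\dist(\cdot,M)<r_0\}$ on which the nearest-point map $P:W\to M$ is continuous. The ball $B(z,\dist(z,M))$ has no mass, so Lemma~\ref{lem:scale}(b) gives
\begin{equation}\label{eq:outside}
\Lambda(z)\le F(z,\dist(z,M))+K.
\end{equation}
Thus $\Lambda=O(1)$ outside $W$, and $S_{T/2-\varepsilon}\subseteq W$. Applying $P$ shows that no path in $S_{T-\varepsilon}$ joins different pieces. This proves the first claim.

Theorem~\ref{thm:main} gives maps $b:M\to\Delta_T$ and $g=Pa:\Delta_{T/2}\to M$, with $gb$ homotopic to the identity. By \eqref{eq:outside} and Lemma~\ref{lem:move}, the segment from a point $z\in S_{T-\varepsilon}$ to $P(z)$ lies in $S_{T-o(L)}$. Hence the inclusion $\Delta_T\to\Delta_{T/2}$ is homotopic first to $ba$ and then to $bg$. On homology, $g:\Delta_T\to M$ is surjective and $b:M\to\Delta_{T/2}$ is injective, which proves the second claim.
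\end{proof}

In particular, the limit is unchanged when the pieces are shrunk or moved apart, provided that they remain disjoint. This is a large-sample form of the consistency that is proved in \cite[Section 3]{moore}, following Kleinberg \cite{kleinberg}, but the pieces no longer have to be point-like. We conclude with the case of two pieces that meet.

\begin{corollary}\label{cor:two}
Suppose that $m=2$, that $M_1\cap M_2\ne\emptyset$, that $d_1\le d_2$, and that $M_1$ has no boundary. For all densities and all weights, the community clusters converge to one block if $d_2\le2d_1$, and to two blocks if $d_2\ge2d_1+1$.
\end{corollary}

\begin{proof}
If $d_1=d_2$, then $\rho_{12}>d_1/3\ge\tau d_2$ by Lemma~\ref{lem:lower}. If $d_1<d_2$, then $\rho_{12}=d_1/\kappa_{d_1}$, and Lemma~\ref{lem:kappa} gives
\[
\frac1{2\kappa_{d_2}}<\tau<\frac1{2\kappa_{d_1}}.
\]
When $d_2\le2d_1$, the upper bound gives $\tau d_2<\rho_{12}$. When $d_2\ge2d_1+1$, the lower bound and Lemma~\ref{lem:kappa} give $\tau d_2>d_2/(2\kappa_{d_2})>\rho_{12}$. Now apply Theorem~\ref{thm:manifolds}.
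\end{proof}

Informally, the separation is caused by a trough in the landscape. A point of $M_2$ at distance $n^{-1/d_2}$ from $M_1$ has too few neighbors in $M_2$ to gain cohesion at smaller scales. The large mass of $M_1$ near it arrives within a single scale and, like a point-like set, contributes only a constant.

\begin{example}
Let $M_1$ be a $2$-sphere in the interior of a solid $4$-ball $M_2$, and let $M_3$ be a distant circle. Give the circle weight $q$, and the other pieces weight $(1-q)/2$ each. Here $\kappa_2\approx1.609$ and $\kappa_4\approx1.747$. By Theorem~\ref{thm:manifolds}, the sphere is merged with the ball if
\[
\frac1{\kappa_2}>\frac{1-q}2\Big(\frac1{\kappa_2}+\frac1{\kappa_4}\Big)+\frac{2q}3,
\]
and is separated from it if the inequality is reversed. The transition is at $q\approx0.35$. When the circle is far enough away, the sample from $M_1\cup M_2$ is point-like, and the circle changes its cohesion values by only a bounded amount. Nevertheless, the circle moves the threshold by a multiple of $\log n$, and so it can change the clusters.
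\end{example}

\section{Future Directions}

The cohesion landscape gives community clusters a population target, and Theorem~\ref{thm:main} reduces their analysis in any regular model to a calculation. Several questions remain. We have not treated the critical cases of Theorems~\ref{thm:gauss}, \ref{thm:valley} and \ref{thm:manifolds}. Our error is smaller than the threshold only by a factor of order $\sqrt{\log n}$, so the transitions may appear slowly, and second-order terms would be needed to predict behavior at moderate sample sizes. It would also be valuable to know what replaces the landscape when the dimension grows with $n$, or when the comparisons are weighted responses that do not come from a metric.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Slicing the intersection of the two balls gives $\kappa_d=2-\ell_d$, where
\[
\ell_d=\frac1{W_d}\int_0^{\pi/3}\sin^dt\,dt,\qquad W_d=\int_0^{\pi/2}\sin^dt\,dt.
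\]
Since $\sin t$ is smaller on $(0,\pi/3)$ than on $(\pi/3,\pi/2)$, the ratio $\ell_d/(1-\ell_d)$ is strictly decreasing in $d$. As $\ell_1=1/2$, the first claim follows.

Integration by parts gives $\ell_d=\ell_{d-2}-(3/4)^{(d-1)/2}/(2dW_d)$, with $\ell_0=2/3$. To three decimal places, the values are as follows.
\begin{center}\small
\begin{tabular}{c|ccccccccccccc}
$d$&1&2&3&4&5&6&7&8&9&10&11&13&15\\\hline
$\ell_d$&.500&.391&.313&.253&.207&.170&.141&.117&.098&.082&.069&.049&.035
\end{tabular}
\end{center}
Also $\ell_{d+2}\le\frac34\cdot\frac{d+2}{d+1}\,\ell_d$, which implies that $(2d+5)\ell_{d+2}\le(2d+1)\ell_d$ for $d\ge9$. With the table, this shows that $(2d+1)\ell_d<2.3$ for all $d$, and that $(2d+1)\ell_d<2$ unless $3\le d\le7$. For those five values, $2d\,\ell_{2d+1}>0.3$. Hence, for every $d$,
\[
(2d+1)\ell_d-2d\,\ell_{2d+1}<2,
\]
which is the inequality $2d\,\kappa_{2d+1}<(2d+1)\kappa_d$. If $d'\ge2d+2$, then $d'\kappa_d\ge4d+4-(2d+2)\ell_d>4d>2d\,\kappa_{d'}$.
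\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For (a) and (b), we claim that the density satisfies
\begin{equation}\label{eq:submean}
f(z)\le Ks^{-D}\mu(B(z,s/2))\qquad\text{for }z\in\R^D\text{ and }0<s\le1.
\end{equation}
A Gaussian density $\phi$ with covariance $\Sigma$ satisfies $\phi(z+v)+\phi(z-v)\ge2\phi(z)\exp(-v^\top\Sigma^{-1}v/2)$. Integrating over $|v|<s/2$ gives \eqref{eq:submean} in case (a). In case (b), integrate only over those $v$ with $|v_1|\le s/16$ if $|z_1|\ge s/8$, and only over those with $|v_1|\ge s/4$ otherwise. Each of these sets is symmetric and has volume at least $s^D/K$, and on it $|z_1\pm v_1|\ge|z_1|/2$. This again gives \eqref{eq:submean}. Now the shell in the definition of regularity has volume at most $K\delta s^D$, and $B(z,s/2)\subseteq B(y,2s)$ for each $z$ in the shell. Regularity follows.

For (c), it suffices to prove the inequality for all sufficiently small $s$. Let the manifold have dimension $d$. We may assume that the shell meets it at a point $q$, in which case $\mu(B(y,2s))\ge\mu(B(q,s/2))\ge s^d/K$. The part of the manifold in $B(y,2s)$ lies in the image of a graph parametrization $\varphi$ over a ball of radius $4s$ in the tangent plane at $q$. Here we extend the manifold slightly past its boundary if necessary. The second derivatives of $\varphi$ are uniformly bounded, so $g(u)=|\varphi(u)-y|^2$ has Hessian $2D\varphi^\top D\varphi+O(s)$, which is at least the identity for small $s$. On the shell, $|g-s^2|\le3\delta s^2$. A function on an interval with second derivative at least $1$ is within $\eta$ of a given value on a set of length at most $K\sqrt\eta$. By Fubini's theorem, the shell has mass at most $K\delta^{1/2}s^d$.
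\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We first prove a claim about a single scale. For each $\gamma>0$, there is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:onescale}
|F(z,s)-F(z,2s)-\rho(p)\log2|\le\gamma
\end{equation}
whenever $p\in M$, $0<s\le\theta$, $|z-p|\le\theta s$, $ns^{e(p)}\ge1/\theta$, and every stratum not containing $p$ is at distance at least $s/\theta$ from $p$.

Suppose not, and take counterexamples $(p_k,z_k,s_k,n_k)$ with $\theta_k\to0$. Passing to a subsequence, we may assume that $p_k$ converges and that the family of strata containing $p_k$ is constant. Then $e=e(p_k)$ is constant. By continuity of the densities and tangent planes, $\nu_{p_k}$ converges vaguely to a positive combination $\nu$ of Lebesgue measures on $e$-dimensional planes and half-planes. The rescaled measures
\[
\nu^{(k)}(A)=s_k^{-e}\mu(z_k+s_kA)
\]
have the same vague limit. Indeed, the strata not containing $p_k$ leave every compact set, the pieces of dimension greater than $e$ have vanishing rescaled mass, and the remaining pieces converge to their tangent planes or half-planes.

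Define
\[
J(\nu',\eta)=\int_{1<|y|\le2}\frac{d\nu'(y)}{\nu'(\U_{0,y})+\eta}.
\]
The measure $\nu$ gives no mass to any sphere, and $\nu(B(0,1))>0$. So if $\nu'_k\to\nu$ vaguely and $y_k\to y$ with $1\le|y|\le2$, then $\nu_k'(\U_{0,y_k})\to\nu(\U_{0,y})>0$. When also $\eta_k\to0$, the integrands converge uniformly to a continuous function, and $J(\nu_k',\eta_k)\to J(\nu,0)$. Now
\[
F(z_k,s_k)-F(z_k,2s_k)=J\big(\nu^{(k)},1/(n_ks_k^e)\big),\qquad\rho(p_k)\log2=J(\nu_{p_k},0),
\]
the latter by \eqref{eq:rate}. Both tend to $J(\nu,0)$, which is a contradiction. This proves the claim.

For (a), apply \eqref{eq:onescale} with $z=p$ at the scales $s=2^jr\le1$, $j\ge0$. Its hypotheses hold at all but a bounded number of these scales, the bound depending on $p$ and $\gamma$. Each exceptional scale contributes at most $K$, and $F(p,1)=O(1)$. There are $O(L)$ scales, so the total error is $O(\gamma L)+O_{p,\gamma}(1)$. As $\gamma$ is arbitrary, (a) follows.

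For (b), choose $\theta'\le\theta/(2K_0)$ so small that any family of strata lying within $\theta'$ of one point has a common point. This is possible by compactness. Among the scales $s=2^jr\le r'$, $j\ge0$, discard those for which $s>\theta'$, or $s<r/\theta'$, or some stratum has its distance from $z$ in $(\theta's,s/\theta')$. The number discarded is bounded in terms of $\gamma$ and $\mu$ alone.

At a remaining scale, the strata within $\theta's$ of $z$ include $M_i$ for each $i\in I$. By \eqref{eq:clean}, these strata have a common point $p$ with $|p-z|\le\theta s\le r'$. Every other stratum is at distance at least $s/\theta'-s\ge s/\theta$ from $p$. For $i\in I$, we also have $ns^{e(p)}\ge ns^{d_i}\ge1/\theta$. Thus \eqref{eq:onescale} holds, with $\rho_-\le\rho(p)\le\rho_+$. Since $r\ge1/n$, there are $O(L)$ scales, and summing as in (a) proves (b).
\end{proof}

\end{document}
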